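\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{$L^p$ estimates of fully coupled FBSDEs:\\ oscillation in place of smallness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fully coupled FBSDEs with random Lipschitz coefficients, driven by a one-dimensional Brownian motion on an arbitrary interval $[0,T]$. Meng and Yang derived $L^p$ estimates from $L^2$ estimates when the Lipschitz constant $L_\sigma$ of the diffusion $\sigma$ in $z$ is small in terms of $p$. We replace $L_\sigma$ by a number $\osc(\sigma)\le L_\sigma$, which measures the distance of $\partial_z\sigma$ from adapted processes of exponentially integrable variation. It can vanish when $L_\sigma$ is arbitrarily large. Suppose that the coefficients are bounded at the origin and that the equation is $L^2$-stable, with constant $\Lambda$, under perturbations of the initial value and of the coefficients. Then the $L^p$ estimates hold whenever $4p\Lambda\osc(\sigma)<1$. Conversely, for every $\sigma$ and every $p>C/\osc(\sigma)$, some $L^2$-stable equation, with the same dependence of the diffusion on $z$ and a random terminal function, is not $L^p$-Lipschitz in its initial value. Here $C$ depends only on $T$, the dimensions and the Lipschitz constants. Thus $\osc(\sigma)=0$ is exactly the condition on $\sigma$ under which $L^2$-stability always gives the estimates for all $p$. We obtain a corresponding necessary and sufficient condition for convex linear quadratic control with bounded random coefficients.
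\end{abstract}

\section{Introduction}

The $L^2$ theory of fully coupled forward-backward stochastic differential equations (FBSDEs) is well developed. Short horizons are treated by contraction \cite{An}. Long horizons are treated by the four step scheme \cite{MPY}, by continuation under monotonicity \cite{HP,PW}, or by decoupling fields \cite{MWZZ,FI}. Applications such as the global maximum principle \cite{HJX} need moments of higher order, and Yong \cite{Yong} asked whether an adapted $L^2$-solution is an $L^p$-solution for some $p>2$.

The obstacle is the dependence of the forward diffusion $\sigma$ on $z$. Let $L_\sigma$ be the corresponding Lipschitz constant. Yong \cite{Yong} proved short-horizon $L^p$ estimates when $K_pL_\sigma\operatorname{Lip}(\Phi)<1$, where $\Phi$ is the terminal function and $K_p\to\infty$ as $p\to\infty$. Meng and Yang \cite{MY} reached arbitrary horizons. They assume conditional $L^2$ estimates with a constant $C_1$, and they require $L_\sigma$ to be small; their explicit condition includes $K_pL_\sigma\sqrt{C_1}<1$. Local estimates are pasted together in a similar way by Hua and Luo \cite{HL} and by Zhou \cite[Lemma 4.7]{Zhou}. For a fixed equation with $L_\sigma>0$, a condition of this kind covers only a bounded range of $p$.

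Smallness has been relaxed in particular classes. Xie and Yu did so on short horizons in \cite{XY1}. In \cite{XY2} they treated linear monotone equations with deterministic homogeneous coefficients, using a linear change of variables on short intervals. See also \cite{LWZ} for such changes of variables, and \cite{MF} for several classes of mean-field equations, including linear quadratic problems with random coefficients. To our knowledge, the diffusions for which $L^2$ estimates always lead to $L^p$ estimates have not been characterized.

This paper introduces a number $\osc(\sigma)\in[0,L_\sigma]$ (Definition \ref{def:osc}) and proves the following. The coefficients are random and Lipschitz, the state dimensions and the horizon are arbitrary, and the noise is one-dimensional, as in \cite{MY}.

i). If the equation is $L^2$-stable with constant $\Lambda$ under perturbations of its data, and its coefficients at the origin are sufficiently integrable, then the $L^p$ estimates hold for $4p\Lambda\osc(\sigma)<1$. The size of $L_\sigma$ is not restricted (Theorem \ref{thm:main}).

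ii). The order $1/\osc(\sigma)$ is correct for \emph{each individual} $\sigma$, when the other data range over $L^2$-stable equations. In particular, all exponents are reached if and only if $\osc(\sigma)=0$ (Theorem \ref{thm:converse} and Corollary \ref{cor:iff}).

iii). Consider a convex linear quadratic problem with bounded random coefficients, control weight $R$ and control coefficient $D$ in the diffusion. The optimal state has all moments for every choice of the other data if and only if $\osc(DR^{-1}D^\top)=0$ (Theorem \ref{thm:LQ}).

iv). Our stability assumption is stronger than the $L^2$ estimates assumed in \cite{MY}, and Example \ref{ex} shows that some strengthening is needed in i). Under the $L^2$ estimates of \cite{MY} themselves, the condition $\sqrt{C_1}\,(L_\sigma+4p\osc(\sigma))<1$ suffices. It does not involve $p$ when $\osc(\sigma)=0$ (Theorem \ref{thm:MY}).

Two tools are borrowed. The change of variables $X-GY$ is of the kind used in \cite{XY2,LWZ}, and our Lyapunov function is Burkholder's \cite{Bu}. Here $G$ is a random process of finite variation, and the nondegeneracy of the change of variables is deduced from $L^2$-stability alone. Uniform approximation by paths of finite variation also underlies the truncated variation \cite{LM}. The principle that oscillation of the leading coefficient governs $L^p$ theory is familiar for elliptic equations \cite{IS}.

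Section \ref{sec:2} states the main results and proves the estimates. Section \ref{sec:3} treats the control problem. Section \ref{sec:4} proves the converse by studying equations without drift. Section \ref{sec:5} returns to the assumptions of \cite{MY} and gives classes with $\osc(\sigma)=0$. Section \ref{sec:6} concludes.

\section{Main results}\label{sec:2}

Let $B$ be a one-dimensional Brownian motion with augmented natural filtration $(\F_t)$. We write $E_t=E[\,\cdot\mid\F_t]$ and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Matrices carry the operator norm. We study
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
\mathrm{d}X_s&=b(s,\Theta_s)\dd s+\sigma(s,\Theta_s)\dd B_s,& X_t&=\xi,\\
\mathrm{d}Y_s&=-f(s,\Theta_s)\dd s+Z_s\dd B_s,& Y_T&=\Phi(X_T),
\end{aligned}\right.
\end{equation}
where $\Theta=(X,Y,Z)$ takes values in $\R^n\times\R^m\times\R^m$. The coefficients $b,\sigma,f$ are progressively measurable and $\Phi$ is $\F_T$-measurable.

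\begin{description}
\item[(H2.1)] The functions $b,f,\Phi$ are $K$-Lipschitz in each spatial variable. The function $\sigma$ is $K$-Lipschitz in $x$ and in $y$, and $L_\sigma$-Lipschitz in $z$. Moreover,
\[
\cR^0:=|\Phi(0)|+\int_0^T\big(|b(s,0)|+|f(s,0)|\big)\dd s+\Big(\int_0^T|\sigma(s,0)|^2\dd s\Big)^{1/2}\in L^2 .
\]
\end{description}

A \emph{triple} on $[t,T]$ is an adapted process $\Theta'=(X',Y',Z')$ with
\[
\mathrm{d}X'=b'\dd s+\sigma'\dd B,\qquad \mathrm{d}Y'=-f'\dd s+Z'\dd B,
\]
where $X'_t$, $Y'_t$, $\int_t^T(|b'|+|f'|)\dd s$ and $(\int_t^T(|\sigma'|^2+|Z'|^2)\dd s)^{1/2}$ belong to $L^2$. Its size and its residual in \eqref{fbsde} are the random variables
\begin{align*}
[\Theta']_t&=\Big(\sup_{t\le s\le T}|X'_s|^2+\sup_{t\le s\le T}|Y'_s|^2+\int_t^T|Z'_s|^2\dd s\Big)^{1/2},\\
\cR_t(\Theta')&=|Y'_T-\Phi(X'_T)|+\int_t^T\phi_s\dd s+\Big(\int_t^T\gamma_s^2\dd s\Big)^{1/2},
\end{align*}
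where $\phi_s=|b'_s-b(s,\Theta'_s)|+|f'_s-f(s,\Theta'_s)|$ and $\gamma_s=|\sigma'_s-\sigma(s,\Theta'_s)|$. A \emph{solution} is a triple with zero residual. Note that $\cR_0(0)=\cR^0$. By $L^2$-stability we mean the usual continuous dependence on the data:

\begin{description}
\item[(H2.2)] For all $t\in[0,T)$ and $\xi\in L^2(\F_t;\R^n)$, \eqref{fbsde} has a solution $\Theta^{t,\xi}$. There is a constant $\Lambda$, independent of $(t,\xi)$, such that every triple $\Theta'$ on $[t,T]$ satisfies
\[
\big\|[\Theta^{t,\xi}-\Theta']_t\big\|_2\le\Lambda\,\big\||\xi-X'_t|+\cR_t(\Theta')\big\|_2 .
\]
\end{description}

This implies uniqueness. Applying it to $1_A\Theta'+1_{A^c}\Theta^{t,\xi}$ for $A\in\F_t$ gives
\begin{equation}\label{cond}
E_t[\Theta^{t,\xi}-\Theta']_t^2\le\Lambda^2E_t\big(|\xi-X'_t|+\cR_t(\Theta')\big)^2 .
\end{equation}

\begin{definition}\label{def:osc}
Let $\ell>0$. An \emph{$\ell$-slope} of $\sigma$ is an adapted right-continuous $\R^{n\times m}$-valued process $G$ of finite variation, with $G_T=G_{T-}$, such that for almost every $(s,\omega)$ and all $x,y,z,z'$,
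\[
|\sigma(s,x,y,z)-\sigma(s,x,y,z')-G_s(z-z')|\le\ell\,|z-z'| .
\]
Let $V_s(G)$ be the variation of $G$ on $[0,s]$. We set
\[
\osc(\sigma)=\inf\big\{\ell>0:\ \sigma\text{ has an $\ell$-slope $G$ with }Ee^{V_T(G)/\ell}<\infty\big\}.
\]
For a bounded progressively measurable matrix process $N$, $\osc(N)$ means $\osc(\sigma)$ for $\sigma=N_sz$.
\end{definition}

Every $\ell>\osc(\sigma)$ belongs to the set in this definition, and every $\ell$-slope satisfies $|G|\le L_\sigma+\ell$. The choice $G=0$ shows that $\osc(\sigma)\le L_\sigma$. Adding a function of $(s,\omega,x,y)$ to $\sigma$ does not change $\osc(\sigma)$.

We use two known facts. The first is the $L^p$ estimate for Lipschitz BSDEs \cite{BDHPS}, applied after linearizing the generator.

\begin{lemma}\label{lem:bsde}
Let $p\ge2$ and let $(Y,Z)$ be square integrable, with $\mathrm{d}Y=-g\dd s+Z\dd B$ and $|g|\le K(|Y|+|Z|)+g^0$, where $g^0\ge0$ is progressively measurable. Then
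\[
\Big\|\sup_s|Y_s|+\Big(\int_0^T|Z_s|^2\dd s\Big)^{1/2}\Big\|_p\le C(p,K,T)\,\Big\||Y_T|+\int_0^Tg^0_s\dd s\Big\|_p .
\]
\end{lemma}

\begin{lemma}[Burkholder \cite{Bu}]\label{lem:burk}
Let $q>2$. For $u,v$ in Euclidean spaces put
\[
W(u,v)=\big(|u|-(q-1)|v|\big)\big(|u|+|v|\big)^{q-1}.
\]
Then $W$ is $C^2$ on $\{u\ne0\}$, and there
\[
D^2W(u,v)[(h,k),(h,k)]\le q(q-1)(|u|+|v|)^{q-2}\big(|h|^2-|k|^2\big).
\]
\end{lemma}

Indeed, let $v\neq0$, $d=|u|+|v|$, $h_1=\langle h,u\rangle/|u|$ and $k_1=\langle k,v\rangle/|v|$. The right side minus the left side equals
\[
q(q-1)(q-2)|v|\,d^{q-3}(h_1+k_1)^2+q(q-2)\,d^{q-1}(|h|^2-h_1^2)/|u| .
\]
Smoothness at $v=0$ follows from $\nabla_vW=-q(q-1)d^{q-2}v$.

\subsection{$L^p$ estimates}

An explicit equation shows why the size of $L_\sigma$ should not matter, and why (H2.2) allows perturbations of the coefficients.

\begin{example}\label{ex}
Let $n=m=1$ and consider
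\[
\mathrm{d}X=gZ\dd B,\qquad \mathrm{d}Y=Z\dd B,\qquad Y_T=HX_T,
\]
where $g$ is a constant, $H$ is bounded and $gH<1$. Put $\eta=(1-gH)^{-1}$. Since $X-gY$ is constant in time, the only possible solution is
\[
X_s=\xi\,E_s\eta/E_t\eta,\qquad Y_s=\xi\,E_s[H\eta]/E_t\eta .
\]
If $\eta$ is bounded, then all $L^p$ estimates hold, however large $g$ is.

Now take $g=1$ and $H=1-1/\eta$ with $\eta=1+|B_T|^{-\theta}$, where $0<\theta<1/2$. For $0<\theta'<1$, $E_t|B_T|^{-\theta'}$ is comparable to $(|B_t|+\sqrt{T-t})^{-\theta'}$. Hence $E_t\eta^2\le C(E_t\eta)^2$, and the $L^2$ estimates \eqref{MYhyp} assumed in \cite{MY} hold. Also $\osc(\sigma)=0$. Nevertheless $X_T^{0,1}\notin L^{1/\theta}$. What fails is a bound for $|Y|$ by a multiple of $|X-gY|$.
\end{example}

The next lemma obtains such a bound from (H2.2). In the rest of this section, $\Theta$ is a solution on $[0,T]$, $\Theta'$ is a triple on $[0,T]$, and $\hat\Theta=\Theta-\Theta'$.

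\begin{lemma}\label{lem:cone}
Assume (H2.1) and (H2.2). Let $G$ be an $\ell$-slope with $\Lambda\ell<1$, and put $\Gamma=\Lambda/(1-\Lambda\ell)$. Then, almost surely, for all $s\in[0,T]$,
\[
|\hat Y_s|\le\Gamma\,|\hat X_s-G_s\hat Y_s|+\Lambda\big(1+\Gamma(L_\sigma+\ell)\big)\big(E_s\cR_0(\Theta')^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\Theta^1,\Theta^2$ be solutions on $[t,T]$, where $t<T$. Put $\bar\Theta=(\Theta^1+\Theta^2)/2$ and $\check\Theta=(\Theta^1-\Theta^2)/2$. We show that
\begin{equation}\label{trans}
|\check Y_t|\le\Lambda\big(|\check X_t-G_t\check Y_t|+\ell|\check Y_t|\big).
\end{equation}
The idea is to choose between the two solutions by a quick coin toss.

For small $h>0$ write $\rho=\sgn(B_{t+h}-B_t)=\int_t^{t+h}\nu_s\dd B_s$. The variable $Q_h=\int_t^{t+h}\nu_s^2\dd s$ is independent of $\F_t$ and has mean one, and its law does not depend on $h$. On $[t+h,T]$ let $\Theta^\pm=\bar\Theta\pm\rho\check\Theta$. These are solutions on that interval. On $[t,t+h]$ let $X^\pm_s=E_sX^\pm_{t+h}$ and $Y^\pm_s=E_sY^\pm_{t+h}$, and let $\sigma^\pm$ and $Z^\pm$ be the integrands of these martingales. This defines two triples on $[t,T]$.

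As $h\to0$, we have $X^\pm_{t+h}-(\bar X_t\pm\rho\check X_t)\to0$ in $L^2$, and likewise for $Y^\pm$. Therefore $X_t^\pm\to\bar X_t$ in $L^2$, and
\begin{equation}\label{toss}
E\int_t^{t+h}\big(|\sigma^\pm_s\mp\nu_s\check X_t|^2+|Z^\pm_s\mp\nu_s\check Y_t|^2\big)\dd s\to0 .
\end{equation}
Only the interval $[t,t+h]$ contributes to $\cR_t(\Theta^\pm)$. The drift part tends to zero in $L^2$ by the Cauchy--Schwarz inequality, because $[\Theta^\pm]_t$ is bounded in $L^2$. For the diffusion part,
\[
|\sigma^\pm_s-\sigma(s,\Theta^\pm_s)|\le|\sigma^\pm_s-G_sZ^\pm_s|+\ell|Z_s^\pm|+|\sigma(s,X_s^\pm,Y_s^\pm,0)| .
\]
The last term tends to zero in $L^2([t,t+h]\times\Omega)$. Moreover,
\[
E\Big[\sup_{t\le s\le t+h}|G_s-G_t|^2\,|\check Y_t|^2Q_h\Big]\to0,
\]
since $G$ is bounded and right-continuous and the law of $|\check Y_t|^2Q_h$ does not depend on $h$. With \eqref{toss}, this gives
\[
\cR_t(\Theta^\pm)\le\big(|\check X_t-G_t\check Y_t|+\ell|\check Y_t|\big)Q_h^{1/2}+\varepsilon_h,\qquad\|\varepsilon_h\|_2\to0 .
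\]
Compare both $\Theta^+$ and $\Theta^-$ with $\Theta^{t,\bar X_t}$ by means of \eqref{cond}. We get
\[
\Big(E_t\int_t^{t+h}|Z^+_s-Z^-_s|^2\dd s\Big)^{1/2}\le2\Lambda\big(|\check X_t-G_t\check Y_t|+\ell|\check Y_t|\big)+o(1),
\]
where the remainder tends to zero in $L^2$. By \eqref{toss}, the left side tends to $2|\check Y_t|$. This proves \eqref{trans}, that is, $|\check Y_t|\le\Gamma|\check X_t-G_t\check Y_t|$.

\emph{Step 2.} Fix $s<T$ and let $\Theta''=\Theta^{s,X'_s}$. By \eqref{cond}, $|Y''_s-Y'_s|\le\Lambda(E_s\cR_0(\Theta')^2)^{1/2}$. By Step 1, $|Y_s-Y_s''|\le\Gamma|\hat X_s-G_s(Y_s-Y''_s)|$. These two inequalities give the assertion at time $s$. Right-continuity, together with continuity at $T$, gives it for all times simultaneously.
\end{proof}

We now turn this pointwise inequality into a weighted moment estimate on the whole interval.

\begin{lemma}\label{lem:weighted}
Assume (H2.1). Let $G$ be an $\ell$-slope and $V=V(G)$. Suppose that
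\begin{equation}\label{cone}
|\hat Y_s|\le\Gamma|\hat X_s-G_s\hat Y_s|+\mu_s,\qquad 0\le s\le T,
\end{equation}
where $\Gamma>0$ and $\mu\ge0$ is continuous and adapted. Let $q>2$ and $c$ satisfy
\begin{equation}\label{param}
\vartheta:=(q-1)\ell\Gamma<1,\qquad c>\Gamma\Big(q-1+\frac1{1-\vartheta}\Big).
\end{equation}
Then, with $C$ depending only on $q,c,\ell,\Gamma,K,L_\sigma,T$,
\[
E\sup_{s\le T}e^{-cV_s}|\hat X_s|^q\le C\,E\Big(|\hat X_0|+|\hat Y_0|+\cR_0(\Theta')+\sup_{s\le T}\mu_s\Big)^q .
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite. Choose $\ell_1>\ell$ and $\Gamma_1>\Gamma$ for which \eqref{param} still holds, and put $\vartheta_1=(q-1)\ell_1\Gamma_1$. For $\delta>0$ define
\[
A_s=\delta+(\Gamma_1^2-\Gamma^2)^{-1/2}\sup_{r\le s}\mu_r,\qquad U=\hat X-G\hat Y,\qquad u=(U,A)\in\R^{n+1},\qquad v=\ell_1\hat Y .
\]
Then $|u|\ge\delta$. By \eqref{cone} and the Cauchy--Schwarz inequality, $|\hat Y_s|\le\Gamma_1\min(|u_s|,|u_{s-}|)$. Hence $W_s:=W(u_s,v_s)$ satisfies
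\[
(1-\vartheta_1)|u_s|^q\le W_s\le|u_s|^q,\qquad|\nabla W(u_s,v_s)|\le C|u_s|^{q-1},\qquad|\hat X_s|+|\hat Y_s|\le C|u_s| .
\]
Write $\hat b=b(\cdot,\Theta)-b'$, and define $\hat\sigma$ and $\hat f$ in the same way. Then
\begin{gather*}
\mathrm{d}U=(\hat b+G\hat f)\dd s+(\hat\sigma-G\hat Z)\dd B-(\mathrm{d}G)\hat Y,\\
|\hat b|+|\hat f|\le C(|u|+|\hat Z|)+\phi,\qquad|\hat\sigma-G\hat Z|\le\ell|\hat Z|+C|u|+\gamma .
\end{gather*}

We apply It\^o's formula to $W_s$, starting with the terms caused by $\mathrm{d}G$. Regard $W$ as a function of $r=|u|$, with $v=v_s$ fixed. For $r>0$ with $r\ge|\hat Y_s|/\Gamma_1$,
\[
0\le|\hat Y_s|\,\partial_r\log W=|\hat Y_s|\Big(\frac1{r-(q-1)|v_s|}+\frac{q-1}{r+|v_s|}\Big)\le c .
\]
So the continuous part of $G$ contributes at most $cW_s\dd V^{\rm cont}_s$. At a jump, this bound holds for every $r$ between $|u_{s-}|$ and $|u_s|$, and $|\Delta u_s|\le|\hat Y_s|\Delta V_s$. Thus $W_s\le e^{c\Delta V_s}W_{s-}$.

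By Lemma \ref{lem:burk} and $\ell<\ell_1$, the second-order term is at most
\[
-2\eta|u|^{q-2}|\hat Z|^2+C|u|^{q-2}(|u|^2+\gamma^2)
\]
for some $\eta>0$. The remaining terms of finite variation are at most
\[
C|u|^{q-1}\big((|u|+|\hat Z|+\phi)\dd s+\mathrm{d}A\big).
\]
Put $w_s=e^{-cV_s-C_0s}$ with $C_0$ large, and
\[
I_s=\int_0^sw|u|^{q-2}\big(|u|^2+|\hat Z|^2+\gamma^2\big)\dd r .
\]
Then $wW$ has no positive jumps, and Young's inequality gives
\begin{equation}\label{ito}
w_sW_s+\eta I_s\le|u_0|^q+C\int_0^sw|u|^{q-1}(\phi\dd r+\mathrm{d}A)+C\int_0^sw|u|^{q-2}\gamma^2\dd r+M_s .
\end{equation}
Here $M$ is a continuous local martingale with $M_0=0$ and $\mathrm{d}\langle M\rangle\le Cw|u|^q\dd I$.

Let $\tau$ be the first time at which $wW$ or $|M|$ exceeds a large level, or $T$ if there is no such time. Then $\Sigma=\sup_{s\le\tau}w_s|u_s|^q$ is bounded. Put $\mathcal Q=\cR_0(\Theta')+A_T$. Since $w\le1$, the sum of the two integrals in \eqref{ito} up to time $\tau$ is at most
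\[
\Xi=\Sigma^{1-1/q}\mathcal Q+\Sigma^{1-2/q}\mathcal Q^2 .
\]
Taking expectations gives $EI_\tau\le C(|u_0|^q+E\Xi)$. Taking the supremum instead, and using the Burkholder--Davis--Gundy and Young inequalities, we obtain
\[
E\Sigma\le C\big(|u_0|^q+E\Xi+E\sqrt{\Sigma I_\tau}\big)\le\tfrac12E\Sigma+C\big(|u_0|^q+E\mathcal Q^q\big).
\]
Let the level tend to infinity, and then let $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (H2.1) and (H2.2), and let $p>2$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $4p\Lambda\osc(\sigma)<1$ and $q=2p$;
\item[(ii)] $\osc(\sigma)=0$ and $p<q<\infty$;
\item[(iii)] $\sigma$ has an $\ell$-slope $G$ with $V_T(G)$ bounded, $p\Lambda\ell<1$, and $q=p$.
\end{enumerate}
Then there is a constant $C$ such that, for every $x\in\R^n$ and every triple $\Theta'$ on $[0,T]$,
\begin{equation}\label{full}
\big\|[\Theta^{0,x}-\Theta']_0\big\|_p\le C\big(|x-X'_0|+\|\cR_0(\Theta')\|_q\big).
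\end{equation}
In particular, for all $x,x'\in\R^n$,
\begin{align}
\big\|[\Theta^{0,x}]_0\big\|_p&\le C\big(|x|+\|\cR^0\|_q\big),\label{Gp}\\
\big\|[\Theta^{0,x}-\Theta^{0,x'}]_0\big\|_p&\le C|x-x'|.\label{Sp}
\end{align}
\end{theorem}

\begin{proof}
Let $\Theta=\Theta^{0,x}$ and $\varrho=|x-X_0'|+\|\cR_0(\Theta')\|_q$. Take an $\ell$-slope with $\Lambda\ell<1$ and put $\Gamma=\Lambda/(1-\Lambda\ell)$. Lemma \ref{lem:cone} gives \eqref{cone}. Doob's inequality gives $\|\sup_s\mu_s\|_q\le C\varrho$, because $q>2$. By (H2.2), $|\hat Y_0|\le\Lambda\varrho$. Hence, whenever \eqref{param} holds,
\[
E\sup_se^{-cV_s}|\hat X_s|^q\le C\varrho^q .
\]
If $q>p$, H\"older's inequality then yields
\begin{equation}\label{holder}
E\sup_s|\hat X_s|^p\le C\varrho^p\big(Ee^{cpV_T/(q-p)}\big)^{1-p/q}.
\end{equation}

In case (i), choose $\ell>\osc(\sigma)$ with $4p\Lambda\ell<1$, and an $\ell$-slope with $Ee^{V_T/\ell}<\infty$. Then $\ell\Gamma<1/(4p-1)$, so $\vartheta<1/2$ and
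\[
\Gamma\Big(q-1+\frac1{1-\vartheta}\Big)<\frac{2p+1}{(4p-1)\ell}<\frac1\ell .
\]
We may take $c=1/\ell$, and the last factor in \eqref{holder} is finite.

In case (ii), take $c=q\Lambda+1$. For small $\ell$, both \eqref{param} and $cp/(q-p)\le1/\ell$ hold, and we again choose an $\ell$-slope with $Ee^{V_T/\ell}<\infty$.

In case (iii), $\vartheta<1$ is equivalent to $p\Lambda\ell<1$, and the weight $e^{-cV}$ is bounded below.

So $\|\sup_s|\hat X_s|\|_p\le C\varrho$ in all cases. Lemma \ref{lem:bsde}, with $g^0=K|\hat X|+\phi$, completes the proof of \eqref{full}. The choices $\Theta'=0$ and $\Theta'=\Theta^{0,x'}$ give \eqref{Gp} and \eqref{Sp}.
\end{proof}

For the converse, put $\sigma^\circ(s,x,y,z)=\sigma(s,x,y,z)-\sigma(s,x,y,0)$ and consider
\begin{equation}\label{driftless}
\mathrm{d}X_s=\sigma^\circ(s,\Theta_s)\dd B_s,\qquad\mathrm{d}Y_s=Z_s\dd B_s,\qquad Y_T=\Phi(X_T).
\end{equation}

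\begin{theorem}\label{thm:converse}
There are $\kappa_0>0$ and $\Lambda_0$, depending only on $K,L_\sigma,T$, such that the following holds for every $\sigma$ as in (H2.1). Let $0<\kappa\le\kappa_0$ and
\[
p\,\kappa\osc(\sigma)>108\,nm .
\]
\begin{enumerate}
\item[(a)] There is a bounded, random, $\kappa$-Lipschitz $\Phi$ for which \eqref{driftless} satisfies (H2.2) with $\Lambda=\Lambda_0$, but \eqref{Sp} fails for every $C$.
\item[(b)] Suppose that $\sigma^\circ=N_sz$. Then there is a random matrix $H$ with $|H|\le\kappa$ such that \eqref{driftless} with $\Phi(x)=Hx$ satisfies (H2.2) with $\Lambda=\Lambda_0$, and $X^{0,x}_T\notin L^p$ for some $x$.
\end{enumerate}
\end{theorem}

The proof occupies Section \ref{sec:4}. To combine the two theorems, consider all FBSDEs that satisfy (H2.1) with some constants, satisfy (H2.2) with constant $\Lambda$, and have a diffusion that differs from $\sigma$ by a function independent of $z$. Let $p^*(\sigma,\Lambda)$ be the supremum of the $p\ge2$ for which each of these equations satisfies \eqref{Sp}.

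\begin{corollary}\label{cor:iff}
For every $\sigma$ as in (H2.1) and every $\Lambda\ge\Lambda_0$,
\[
\frac1{4\Lambda\osc(\sigma)}\le p^*(\sigma,\Lambda)\le\frac{108\,nm}{\kappa_0\osc(\sigma)} .
\]
In particular, $p^*(\sigma,\Lambda)=\infty$ if and only if $\osc(\sigma)=0$.
\end{corollary}

\begin{proof}
All the diffusions in question have oscillation $\osc(\sigma)$. Apply Theorem \ref{thm:main}(i), and Theorem \ref{thm:converse}(a) with $\kappa=\kappa_0$.
\end{proof}

\section{Linear quadratic optimal control problem}\label{sec:3}

Consider the state equation
\[
\mathrm{d}X=(AX+Fu)\dd s+(\bar AX+Du)\dd B,\qquad X_t=\xi .
\]
We minimize, over square integrable progressively measurable controls $u$, the cost
\[
E\Big[\int_t^T\big(\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\big)\dd s+\langle HX_T,X_T\rangle\Big].
\]
\begin{description}
\item[(H3.1)] The processes $A,F,\bar A,D,Q,S,R$ are bounded and progressively measurable, and $H$ is bounded and $\F_T$-measurable. The matrices $Q,R,H$ are symmetric, with $R\ge\delta I$ for some $\delta>0$, $Q-S^\top R^{-1}S\ge0$ and $H\ge0$.
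\end{description}
The Hamiltonian system consists of the state equation together with
\begin{equation}\label{ham}
\begin{gathered}
\mathrm{d}Y=-(A^\top Y+\bar A^\top Z+QX+S^\top u)\dd s+Z\dd B,\qquad Y_T=HX_T,\\
u=-R^{-1}(F^\top Y+D^\top Z+SX).
\end{gathered}
\end{equation}
Its diffusion depends on $z$ through $-Nz$, where $N=DR^{-1}D^\top$. In \cite[Theorem 3.1]{MY}, $D$ is required to be small.

\begin{lemma}\label{lem:LQ}
Under (H3.1), the Hamiltonian system satisfies (H2.2), and its solution gives the optimal pair.
\end{lemma}

\begin{proof}
This is the usual monotonicity argument. In the variable $u+R^{-1}SX$ the cost is continuous and uniformly convex. So a unique minimizer exists, and its first-order condition gives a solution $\Theta$ of the system.

For a triple $\Theta'$, define $u'$ by the last formula in \eqref{ham}. Put $v=u-u'+R^{-1}S\hat X$ and $\varrho=\||\hat X_t|+\cR_t(\Theta')\|_2$. Apart from residual terms, the drift of $\langle\hat X,\hat Y\rangle$ is
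\[
-\langle Rv,v\rangle-\langle(Q-S^\top R^{-1}S)\hat X,\hat X\rangle .
\]
Since $H\ge0$, it follows that $\delta E\int_t^T|v|^2\dd s\le C\varrho\,\|[\hat\Theta]_t\|_2$. The $L^2$ estimates for the forward equation and then for the backward equation give $\|[\hat\Theta]_t\|_2^2\le C(\varrho^2+E\int_t^T|v|^2\dd s)$. Hence $\|[\hat\Theta]_t\|_2\le C\varrho$.
\end{proof}

\begin{theorem}\label{thm:LQ}
Fix $D$ and $R$ as in (H3.1), and let $t=0$.
\begin{enumerate}
\item[(a)] If $\osc(DR^{-1}D^\top)=0$, then for all other data satisfying (H3.1) and all $p<\infty$, we have $\|[\Theta^{0,x}]_0\|_p\le C_p|x|$.
\item[(b)] If $\osc(DR^{-1}D^\top)>0$, then there are a bounded symmetric $H\ge0$, an initial state and $p<\infty$ such that, with $A,F,\bar A,Q,S$ all zero, the optimal terminal state is not in $L^p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma \ref{lem:LQ} and Theorem \ref{thm:main}(ii).

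For (b), let $\tilde N=(I+N)^{-1}-I$. The map $M\mapsto(I+M)^{-1}-I$ is Lipschitz on the set of values of $\tilde N$. Extend it to an $L$-Lipschitz map $\Psi$ on all matrices, so that $N=\Psi(\tilde N)$. If $G$ is an $\ell$-slope of $\tilde Nz$, then $\Psi(G)$ is an $L\ell$-slope of $Nz$ with variation at most $LV_T(G)$. Thus $\osc(N)\le L\osc(\tilde N)$, and $\osc(\tilde N)>0$.

By Theorem \ref{thm:converse}(b), for some $p$ there is a triple $(X,\tilde Y,\tilde Z)$ with
\[
\mathrm{d}X=\tilde N\tilde Z\dd B,\qquad\mathrm{d}\tilde Y=\tilde Z\dd B,\qquad|\tilde Y_T|\le\tfrac13|X_T|,\qquad X_T\notin L^p .
\]
Put $Y=X+\tilde Y$ and $Z=(I+N)^{-1}\tilde Z$. Then $\mathrm{d}X=-NZ\dd B$ and $\mathrm{d}Y=Z\dd B$. With $x=X_T$ and $y=\tilde Y_T$, define
\[
H=I+\frac{yx^\top+xy^\top}{|x|^2}-\frac{\langle x,y\rangle\,xx^\top}{|x|^4},
\]
and $H=I$ where $x=0$. Then $H$ is symmetric, $|H-I|\le1$ and $Y_T=HX_T$. By Lemma \ref{lem:LQ}, $X$ is the optimal state.
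\end{proof}

\section{The special case of FBSDEs without drift}\label{sec:4}

This section proves Theorem \ref{thm:converse}. Note that $\sigma^\circ$ is $2K$-Lipschitz in $x$ and in $y$, and that $|\sigma^\circ|\le L_\sigma|z|$. The mechanism is as follows. We move $Y$ when the slope of $\sigma^\circ$ has one value, and move it back when the slope has another. Then $Y$ is restored, while $X$ is displaced in proportion to the change of slope. Repeating this makes $X$ grow geometrically on a small event.

\begin{lemma}\label{lem:small}
There are $\kappa_0\in(0,(1+L_\sigma)^{-1}]$ and $\Lambda_0$, depending only on $K,L_\sigma,T$, such that \eqref{driftless} satisfies (H2.2) with $\Lambda=\Lambda_0$ whenever $\Phi$ is $\kappa_0$-Lipschitz and $\Phi(0)\in L^2$.
\end{lemma}

\begin{proof}
Given $X_t$ and $Y_T$ in $L^2$, the two differential equations in \eqref{driftless} determine $(Y,Z)$ and then $X$. For any triple $\Theta'$, the standard martingale and SDE estimates give
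\[
\|[\Theta-\Theta']_t\|_2\le C_*\big(\||X_t-X'_t|+\cR'\|_2+\|Y_T-Y_T'\|_2\big),
\]
where $C_*=C_*(K,L_\sigma,T)$ and $\cR'$ is $\cR_t(\Theta')$ without its terminal term. If $\kappa_0C_*\le1/2$, then $Y_T\mapsto\Phi(X_T)$ is a contraction of $L^2$. The same inequality then gives (H2.2) with $\Lambda_0=4C_*$.
\end{proof}

For the rest of the section fix $\kappa\le\kappa_0$ and $p$ as in Theorem \ref{thm:converse}, and put
\[
a=\kappa/6,\qquad\varepsilon=6/(pa).
\]
Then $a\le1/6$, $aL_\sigma\le1/6$ and $\osc(\sigma)>3nm\varepsilon$.

For $\alpha\in[-L_\sigma,L_\sigma]^J$, let $j_0=1$ and let $j_k$ be the first $j>j_{k-1}$ with $|\alpha_j-\alpha_{j_{k-1}}|\ge\varepsilon$. This defines $j_0<\dots<j_{\bar k}$ for some $\bar k\le J-1$. Set
\[
S(\alpha)=\sum_{k=1}^{\bar k}|\alpha_{j_k}-\alpha_{j_{k-1}}|\ \ge\ \bar k\varepsilon .
\]

\begin{lemma}\label{lem:game}
For $1\le l\le2J$ there are Borel functions $c_l\in[0,2^J]$ of $\alpha_1,\dots,\alpha_{\lceil l/2\rceil}$ and of signs $\rho_1,\dots,\rho_{l-1}\in\{\pm1\}$ such that
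\[
\mathsf x_l=1+\sum_{l'\le l}\alpha_{\lceil l'/2\rceil}c_{l'}\rho_{l'},\qquad\mathsf y_l=\sum_{l'\le l}c_{l'}\rho_{l'}
\]
always satisfy $\mathsf x_l\ge2^{-J}$ and $|\mathsf y_l|\le4a\mathsf x_l$, and
\[
4^{-J}\sum_{\rho\in\{\pm1\}^{2J}}\mathsf x_{2J}(\alpha,\rho)^p\ge2^{-p}e^{S(\alpha)/\varepsilon}.
\]
\end{lemma}

\begin{proof}
Start with $w_0=1$. Stage $k$ begins with $(\mathsf x,\mathsf y)=(w_k,0)$. Take $c_l=aw_k$ for $l=2j_k$, and also for $l=2j_{k+1}-1$ if $j_{k+1}$ exists. If the signs at these two steps agree, all later $c_l$ are zero. If they are opposite, then $\mathsf y$ returns to $0$, and stage $k+1$ begins with
\[
w_{k+1}=w_k\big(1+a\rho_{2j_k}(\alpha_{j_k}-\alpha_{j_{k+1}})\big).
\]
All other $c_l$ are zero. These rules use only the permitted variables.

We have $w_{k+1}/w_k\in[1/2,2]$. During stage $k$, $|\mathsf y|\le2aw_k$ and $\mathsf x\ge w_k/2$. This gives the pointwise bounds.

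For a fraction $4^{-\bar k}$ of the sign sequences, each stage $k<\bar k$ has opposite signs and $w_{k+1}>w_k$. For these sequences, since $1+r\ge e^{r/2}$ on $[0,1]$,
\[
\mathsf x_{2J}\ge\tfrac12\prod_{k=1}^{\bar k}\big(1+a|\alpha_{j_k}-\alpha_{j_{k-1}}|\big)\ge\tfrac12e^{aS(\alpha)/2}.
\]
Finally, $pa/2=3/\varepsilon$ and $4^{-\bar k}\ge e^{-2S(\alpha)/\varepsilon}$.
\end{proof}

We shall apply this to difference quotients of $\sigma^\circ$. A \emph{base} consists of a point $(x_0,y_0)$, an index $i\le n$ and a coordinate vector $e$ of $\R^m$. For $z\in\R^m$ and $\lambda>0$ put
\[
g^{z,\lambda}_s=\frac{\sigma_i^\circ(s,x_0,y_0,z+\lambda e)-\sigma^\circ_i(s,x_0,y_0,z)}\lambda\in[-L_\sigma,L_\sigma].
\]
Call $t$ \emph{regular} for a process $g$ if $h^{-1}\int_t^{t+h}E|g_s-g_t|^2\dd s\to0$ as $h\downarrow0$. By Lebesgue's differentiation theorem in $L^2(\Omega)$, almost every $t$ is regular. A \emph{test} at the base is a finite list $(t_j,z_j,\lambda_j)_{j\le J}$ such that $0<t_1<\dots<t_J<T$ and $t_j$ is regular for $g^j:=g^{z_j,\lambda_j}$. Its \emph{value} is $Ee^{S(\alpha)/\varepsilon}$, where $\alpha_j=g^j_{t_j}$.

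\begin{lemma}\label{lem:tests}
At some base the values of the tests are unbounded.
\end{lemma}

\begin{proof}
Suppose that they are bounded at every base. We show that $\osc(\sigma)\le3nm\varepsilon$, a contradiction.

\emph{Step 1.} Let $g,g'$ be two quotients at the same base. We claim that $|g-g'|\le\varepsilon$ almost everywhere. Otherwise there are $\delta>0$ and a time $t_0$, regular for both, with $P(|g_{t_0}-g'_{t_0}|>\varepsilon+2\delta)\ge2\delta$. For each $J$, regularity of $t_0$ provides times $t_1<\dots<t_J$, regular for both, with
\[
\sum_jE\big(|g_{t_j}-g_{t_0}|^2+|g'_{t_j}-g'_{t_0}|^2\big)\le\delta^3 .
\]
Use $g$ and $g'$ alternately at these times. With probability at least $\delta$, all consecutive $\alpha_j$ differ by more than $\varepsilon$. The value of this test is at least $\delta e^{J-1}$, which is unbounded in $J$. This proves the claim.

By using rational parameters and continuity, we may take a single null set for all quotients and all bases. Fix $i$ and $e$. The quotients at $(x_0,y_0)$ and at $(0,0)$ with the same $(z,\lambda)$ differ by at most $4K(|x_0|+|y_0|)/\lambda$. Letting $\lambda\to\infty$ and using the claim twice, we see that every quotient at every $(x_0,y_0)$ is within $2\varepsilon$ of
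\[
g_s:=\sigma^\circ_i(s,0,0,e).
\]

\emph{Step 2.} Extend $g$ by zero to negative times. For $\theta\in(0,1)$ let $t_j=(j-1+\theta)T/J$, and let $g^{[J,\theta]}_s=g_{t_j}$ on $[t_j,t_{j+1})$ for $0\le j\le J$. In the norm of $L^2([0,T]\times\Omega)$,
\[
\int_0^1\|g^{[J,\theta]}-g\|^2\dd\theta=\int_0^1\|g_{\,\cdot\,-\theta T/J}-g\|^2\dd\theta\to0\qquad(J\to\infty).
\]
So we can choose $\theta_J$ such that $t_1,\dots,t_J$ are regular for $g$ and $g^{[J,\theta_J]}\to g$. These times form a test with $\alpha_j=g_{t_j}$.

Let $G^J$ be the step process that is $0$ before $t_1$ and is reset to $\alpha_{j_k}$ at each time $t_{j_k}$. It is adapted and bounded by $L_\sigma$. It is within $\varepsilon$ of $g^{[J,\theta_J]}$, and its variation is at most $L_\sigma+S(\alpha)$. Hence $\sup_JEe^{V_T(G^J)/\varepsilon}<\infty$. By convexity, the same bound holds for convex combinations of the $G^J$.

By weak compactness and Mazur's lemma, convex combinations of tails of $(G^J)$ converge almost everywhere to a progressively measurable $\tilde G$ with $|\tilde G-g|\le\varepsilon$. By Fatou's lemma and Helly's theorem, almost every path of $\tilde G$ agrees almost everywhere with a function whose variation is at most the lower limit of the approximating variations, which is finite. The right-continuous version
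\[
G^{i,e}_s=\lim_{h\downarrow0}\frac1h\int_s^{s+h}\tilde G_r\dd r\quad(s<T),\qquad G^{i,e}_T=G^{i,e}_{T-},
\]
is adapted. Fatou's lemma gives $E\exp(V_T(G^{i,e})/\varepsilon)<\infty$.

\emph{Step 3.} Let $G$ be the matrix with entries $G^{i,e}$. Each component of $\sigma-Gz$ is $3\varepsilon$-Lipschitz in each coordinate of $z$. So $G$ is a $3\sqrt{nm}\,\varepsilon$-slope. H\"older's inequality gives $E\exp(V_T(G)/(nm\varepsilon))<\infty$. Therefore $\osc(\sigma)\le3nm\varepsilon$.
\end{proof}

Next we realize the strategy of Lemma \ref{lem:game} by exact trajectories. Let $e_i$ be the $i$th coordinate vector of $\R^n$.

\begin{lemma}\label{lem:real}
Fix a test of value $\mathsf v$ at a base $(x_0,y_0,i,e)$, and put $x_h=x_0+h^{1/4}e_i$. For every sufficiently small $h>0$ there are $r>0$ and triples $\Theta,\Theta'$ on $[0,T]$ that satisfy the two differential equations in \eqref{driftless} and have the following properties, where $\hat\Theta=\Theta-\Theta'$:
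\begin{enumerate}
\item[(a)] $X_0'=x_h$, $X_0=x_h+re_i$, $Y_0=Y'_0=y_0$, and $Z=Z'=0$ on $[0,t_1]$;
\item[(b)] $X,X'$ stay within $h^{1/3}$ of $x_h$, $Y,Y'$ stay within $h^{1/3}$ of $y_0$, and $|\hat Y|\le5a|\hat X|$;
\item[(c)] $E|\hat X_T|^p\ge4^{-p}\,\mathsf v\,r^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof may depend on the test, but not on $h$. Put
\[
\delta_h=h^{1/2}+\max_j\frac1h\int_{t_j}^{t_j+2h}E|g^j_s-\alpha_j|^2\dd s,\qquad r=h^{1/2}\delta_h^{1/4}.
\]
Then $\delta_h$, $r^2/h$ and $h\delta_h/r^2$ all tend to zero with $h$.

Let $s_{2j-1}=t_j$ and $s_{2j}=t_j+h$. Below, $j=\lceil l/2\rceil$. Given $\rho_1,\dots,\rho_{l-1}$, take $c_l$ from Lemma \ref{lem:game}; it is $\F_{s_l}$-measurable. Define
\[
\tau_l=\inf\{s\ge s_l:\lambda_j|B_s-B_{s_l}|\ge rc_l\}\wedge(s_l+h).
\]
Put $\rho_l=\sgn(B_{\tau_l}-B_{s_l})$ if $c_l>0$, and $\rho_l=\sgn(B_{s_l+h}-B_{s_l})$ if $c_l=0$. By symmetry, $E_{s_l}\rho_l=0$. Set $Z'=z_j$ and $Z=z_j+\lambda_je$ on $(s_l,\tau_l]$, and $Z=Z'=0$ elsewhere. Solve the two differential equations forward from the initial values in (a).

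Since $|\sigma^\circ|\le L_\sigma|z|$,
\begin{equation}\label{near}
E\sup_s\big(|X_s-x_h|^2+|X'_s-x_h|^2+|Y_s-y_0|^2+|Y'_s-y_0|^2\big)\le Ch .
\end{equation}
Define
\[
\beta_l(s)=\frac{\lambda_j}r\big(B_{s\wedge\tau_l}-B_{s\wedge s_l}\big),\qquad\mathsf x(s)=1+\sum_l\alpha_{\lceil l/2\rceil}\beta_l(s),\qquad\mathsf y(s)=\sum_l\beta_l(s).
\]
Then $\hat Y_s=r\,\mathsf y(s)e$. On $(s_l,\tau_l]$, the diffusion coefficient of the $i$th component $\hat X^i$ differs from $\lambda_j\alpha_j$ by at most
\[
\lambda_j|g^j_s-\alpha_j|+2K\big(|X_s-x_0|+|X'_s-x_0|+|Y_s-y_0|+|Y'_s-y_0|\big).
\]
By Doob's inequality and \eqref{near},
\begin{equation}\label{model}
E\sup_s|\hat X^i_s/r-\mathsf x(s)|^2\le Ch\delta_h/r^2\to0 .
\end{equation}

Since $r^2/h\to0$ and the $c_l$ are bounded, with probability tending to one we have $\beta_l(T)=c_l\rho_l$ for all $l$. On this event $\mathsf x(T)=\mathsf x_{2J}(\alpha,\rho)$. Also, for $s\in[s_l,s_l+h]$, the point $(\mathsf x(s),\mathsf y(s))$ lies on the segment joining the two possible values of $(\mathsf x_l,\mathsf y_l)$. Hence $\mathsf x(s)\ge2^{-J}$ and $|\mathsf y(s)|\le4a\mathsf x(s)$ for all $s$.

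By \eqref{near} and \eqref{model}, with probability tending to one all the inequalities in (b) are strict on $[0,T]$, and $|\hat X_T|\ge\frac23r\,\mathsf x_{2J}(\alpha,\rho)$. Replace $Z$ and $Z'$ by zero after the first time at which one of the inequalities in (b) becomes an equality. This freezes $X,X',Y,Y'$, because $\sigma^\circ$ vanishes at $z=0$. Now (a) and (b) hold. Since $\mathsf x_{2J}$ is bounded,
\[
\liminf_{h\to0}E|\hat X_T/r|^p\ge(2/3)^p\liminf_{h\to0}E\,\mathsf x_{2J}(\alpha,\rho)^p .
\]

It remains to show that $\rho$ becomes independent of $\alpha$ in the limit. Expand
\[
\mathsf x_{2J}(\alpha,\rho)^p=\sum_{I\subset\{1,\dots,2J\}}F_I\,\rho_I,\qquad\rho_I=\prod_{l\in I}\rho_l .
\]
The $F_I$ are bounded functions of $\alpha$ that do not depend on $h$. If $I\ne\emptyset$ and $l=\max I$, then
\[
E[F_I\rho_I]=E\big[(E_{s_l+h}F_I-E_{s_l}F_I)\rho_I\big]\to0,
\]
because Brownian martingales are continuous. By Lemma \ref{lem:game}, $EF_\emptyset\ge2^{-p}\mathsf v$. So $\liminf_{h\to0}E|\hat X_T/r|^p\ge3^{-p}\mathsf v$, and (c) follows.
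\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
(a) By Lemma \ref{lem:tests}, there are tests at one base with values $\mathsf v_k\to\infty$. Apply Lemma \ref{lem:real} to the $k$th test with $h=h_k$, where $8h_k^{1/12}\le a$ and $h_{k+1}\le h_k/16$. The closed balls $\mathcal B_k$ with centers $x_{h_k}$ and radii $h_k^{1/4}/4$ are disjoint. For the $k$th pair of triples define
\[
\psi_k(x)=Y'_T-y_0+\hat Y_T\min\Big\{1,\frac{\langle x-X'_T,\hat X_T\rangle^+}{|\hat X_T|^2}\Big\},
\]
where the last term is zero if $\hat X_T=0$. Then $\psi_k$ is $5a$-Lipschitz and $|\psi_k|\le h_k^{1/3}$.

Let $\chi_k:\R^n\to[0,1]$ be $8h_k^{-1/4}$-Lipschitz, equal to $0$ outside $\mathcal B_k$, and equal to $1$ on the concentric ball of half the radius. The smaller ball contains $X_T$ and $X_T'$. The functions $\chi_k\psi_k$ are $6a$-Lipschitz and are supported in disjoint balls. Hence
\[
\Phi=y_0+\sum_k\chi_k\psi_k
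\]
is bounded and $\kappa$-Lipschitz. By Lemma \ref{lem:small}, (H2.2) holds. Both triples of every pair solve \eqref{driftless} with this one function $\Phi$. Property (c) now contradicts \eqref{Sp} for every $C$.

(b) The equation is linear. So the normalized differences $\hat\Theta/r$ from Lemma \ref{lem:real} are triples $\Theta^k$ that solve the differential equations, with
\[
X^k_0=e_i,\qquad Y^k_0=0,\qquad|Y^k_T|\le5a|X^k_T|.
\]
Each $X^k_T$ is bounded, and $E|X_T^k|^p$ can be made as large as we wish. Also $Z^k=0$ on $[0,t^k]$, for numbers $t^k>0$ that we may take to be decreasing.

We choose these triples inductively. First pick a positive integer $M_k$ with $\|X_T^{k'}\|_\infty^p\le2^{-k}M_k$ for all $k'<k$. Then pick $\Theta^k$ with $E|X^k_T|^p\ge kM_k$. Split $\Omega$ into $M_k$ events of $\F_{t^k}$ of equal probability. One of them, $\Omega_k$, satisfies $E[1_{\Omega_k}|X^k_T|^p]\ge k$. The events
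\[
A_k=\Omega_k\setminus\bigcup_{k'>k}\Omega_{k'}\in\F_{t^k}
\]
are disjoint, and $E[1_{A_k}|X_T^k|^p]\ge k-1$.

Put $Z=\sum_k1_{A_k}Z^k$, which is progressively measurable. It is square integrable, because $5aL_\sigma\le5/6$ and
\[
E\Big[1_{A_k}\int_0^T|Z^k|^2\dd s\Big]=E\big[1_{A_k}|Y_T^k|^2\big]\le25a^2\Big(P(A_k)+L_\sigma^2E\Big[1_{A_k}\int_0^T|Z^k|^2\dd s\Big]\Big).
\]
Let $Y=\int_0^\cdot Z\dd B$ and $X=e_i+\int_0^\cdot NZ\dd B$. Then $(X,Y)=(X^k,Y^k)$ on $A_k$, and $(X,Y)=(e_i,0)$ outside $\bigcup_kA_k$. So $|Y_T|\le\kappa|X_T|$ and $X_T\notin L^p$. Take $H=Y_TX_T^\top/|X_T|^2$, with $H=0$ where $X_T=0$, and apply Lemma \ref{lem:small}.
\end{proof}

\section{Extensions of the main results}\label{sec:5}

Lemma \ref{lem:weighted} does not use (H2.2), so it also applies under the $L^2$ estimates assumed in \cite{MY}.

\begin{theorem}\label{thm:MY}
Assume (H2.1) with $\cR^0$ bounded. Suppose that \eqref{fbsde} has a unique solution for every $t$ and every $\xi\in L^2(\F_t;\R^n)$, and that
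\begin{equation}\label{MYhyp}
E_t[\Theta^{t,\xi}]_t^2\le C_1(1+|\xi|^2),\qquad E_t[\Theta^{t,\xi}-\Theta^{t,\xi'}]_t^2\le C_1|\xi-\xi'|^2
\end{equation}
for all $t,\xi,\xi'$. Let $p>2$ satisfy
\[
\sqrt{C_1}\,\min\big\{L_\sigma+4p\osc(\sigma),\ (p-1)L_\sigma\big\}<1 .
\]
Then $\|[\Theta^{0,x}]_0\|_p\le C(1+|x|)$, and \eqref{Sp} holds. In particular, if $\osc(\sigma)=0$ and $L_\sigma\sqrt{C_1}<1$, both estimates hold for every $p>2$.
\end{theorem}

\begin{proof}
Let $\Theta=\Theta^{0,x}$. Take either $\Theta'=\Theta^{0,x'}$ and $\iota=0$, or $\Theta'=0$ and $\iota=1$. As in \cite{MY}, uniqueness and \eqref{MYhyp} give $|\hat Y_s|\le\sqrt{C_1}(|\hat X_s|+\iota)$ for all $s$. In particular, this bounds $|\hat Y_0|$.

Suppose first that $\sqrt{C_1}(L_\sigma+4p\osc(\sigma))<1$. Put $\Lambda_1=\sqrt{C_1}/(1-L_\sigma\sqrt{C_1})$, so that $4p\Lambda_1\osc(\sigma)<1$. Let $G$ be an $\ell$-slope with $\Lambda_1\ell<1$. Since $|\hat X|\le|\hat X-G\hat Y|+(L_\sigma+\ell)|\hat Y|$, inequality \eqref{cone} holds with $\Gamma=\Lambda_1/(1-\Lambda_1\ell)$ and $\mu=\Gamma\iota$. The proof of Theorem \ref{thm:main}(i) now applies with $\Lambda_1$ in place of $\Lambda$.

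Suppose next that $(p-1)L_\sigma\sqrt{C_1}<1$. Apply Lemma \ref{lem:weighted} with $G=0$, $q=p$, $\Gamma=\sqrt{C_1}$, $\mu=\Gamma\iota$ and $\ell$ slightly larger than $L_\sigma$. Then apply Lemma \ref{lem:bsde}.
\end{proof}

\begin{remark}
This contains Theorems 2.1 and 5.1 of \cite{MY}. The constant used there satisfies $K_p\ge2r_p(2p-1)/(p-1)$, where $r_p^p$ is the ratio of the upper to the lower Burkholder--Davis--Gundy constant. By Doob's inequality, $r_pp/(p-1)$ bounds the $L^p$ norm of every martingale transform by signs. The best such bound is $p-1$ \cite{Bu}. Hence $K_p>p-1$.
\end{remark}

Finally, we describe the condition $\osc(\sigma)=0$ more concretely.

\begin{proposition}\label{prop:zero}
If $\osc(\sigma)=0$, then $\sigma(s,x,y,z)=\sigma(s,x,y,0)+N_sz$ almost everywhere, for a bounded progressively measurable $N$. For diffusions of this form, the following hold.
\begin{enumerate}
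\item[(a)] If $N$ is deterministic, then $\osc(N)=0$ if and only if $N$ agrees almost everywhere with a function that has one-sided limits at every point of $[0,T]$.
\item[(b)] Let $N_s=\varphi(s,U_s)$, where $\varphi$ is deterministic, bounded and uniformly continuous, and $U$ is an It\^o process with bounded drift and diffusion. Then $\osc(N)=0$.
\item[(c)] Let $n=m=1$ and $N_s=\sin\big(|B_{T/2}|^\theta(s-T/2)^+\big)$ with $\theta>0$. Then $\osc(N)=0$ if and only if $\theta<2$.
\end{enumerate}
\end{proposition}

\begin{proof}
An $\ell$-slope and an $\ell'$-slope differ by at most $\ell+\ell'$. So if $\osc(\sigma)=0$, the slopes converge uniformly as $\ell\to0$, and their limit is $N$.

(a) The functions with one-sided limits everywhere are exactly the uniform limits of step functions, or equivalently of functions of finite variation. This gives deterministic slopes in one direction. For the other direction, fix a typical $\omega$ in the uniformly convergent sequence of slopes above.

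(b) Given $\ell$, choose $\delta>0$ such that $\varphi$ changes by at most $\ell$ over distances at most $\delta$. Put $\tau_0=0$ and
\[
\tau_{k+1}=\inf\{s>\tau_k:|U_s-U_{\tau_k}|+s-\tau_k\ge\delta\}\wedge T .
\]
The process equal to $N_{\tau_k}$ on $[\tau_k,\tau_{k+1})$ is an $\ell$-slope. For $h\le\delta/2$, Chebyshev's inequality gives $P(\tau_{k+1}<T,\ \tau_{k+1}-\tau_k\le h\mid\F_{\tau_k})\le C_\delta h$. Thus, for $\lambda>0$,
\[
E\big[e^{-\lambda(\tau_{k+1}-\tau_k)}1_{\{\tau_{k+1}<T\}}\mid\F_{\tau_k}\big]\le C_\delta h+e^{-\lambda h},
\]
and so $P(\tau_k<T)\le e^{\lambda T}(C_\delta h+e^{-\lambda h})^k$. The bracket can be made arbitrarily small. Hence the number of steps, and with it the variation of the slope, has all exponential moments.

(c) If $\theta<2$, take $G=N$, whose variation is at most $T|B_{T/2}|^\theta$. Conversely, an $\ell$-slope with $\ell\le1/2$ varies by at least $1$ between consecutive extrema of the sine. So $V_T(G)\ge c|B_{T/2}|^\theta-C$, with $c>0$ and $C$ independent of $\ell$. If $\theta\ge2$, then $Ee^{V_T(G)/\ell}=\infty$ for all small $\ell$.
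\end{proof}

\section{Conclusion}\label{sec:6}

For $L^2$-stable Lipschitz FBSDEs with one-dimensional noise, the range of $L^p$ estimates that a diffusion guarantees has order $1/\osc(\sigma)$. It is unbounded exactly when $\osc(\sigma)=0$. This allows arbitrarily large random slopes, such as those of Proposition \ref{prop:zero}(b), with no regularity in $(s,\omega)$ of the other coefficients.

The results have some limits. The two bounds in Corollary \ref{cor:iff} differ by a factor that depends on $\Lambda$, $T$, the dimensions and the Lipschitz constants, so the critical exponent is determined only up to that factor. Cases (i) and (ii) of Theorem \ref{thm:main} require more than $p$ moments of the inhomogeneous data. The converse uses random terminal functions, and for diffusions nonlinear in $z$ it concerns the Lipschitz estimate \eqref{Sp} and not the moment bound \eqref{Gp}.

\begin{thebibliography}{99}

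\bibitem{An} F. Antonelli, Backward-forward stochastic differential equations, \emph{Ann. Appl. Probab.} 3 (1993), 777--793.

\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 108 (2003), 109--129.

\bibitem{Bu} D. L. Burkholder, Explorations in martingale theory and its applications, in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464, Springer, 1991, 1--66.

\bibitem{FI} A. Fromm and P. Imkeller, Existence, uniqueness and regularity of decoupling fields to multidimensional fully coupled FBSDEs, arXiv:1310.0499.

\bibitem{HJX} M. Hu, S. Ji and X. Xue, A global stochastic maximum principle for fully coupled forward-backward stochastic systems, arXiv:1803.02109.

\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995), 273--283.

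\bibitem{HL} T. Hua and P. Luo, A unified approach to global solvability for FBSDEs with diagonal generators, arXiv:2211.00913.

\bibitem{IS} T. Iwaniec and C. Sbordone, Riesz transforms and elliptic PDEs with VMO coefficients, \emph{J. Anal. Math.} 74 (1998), 183--212.

\bibitem{LWZ} R. Liu, Z. Wu and D. Zhang, Two equivalent families of linear fully coupled forward backward stochastic differential equations, \emph{ESAIM Control Optim. Calc. Var.} 28 (2022), article 82.

\bibitem{LM} R. M. \L ochowski and P. Mi\l o\'s, On truncated variation, upward truncated variation and downward truncated variation for diffusions, \emph{Stochastic Process. Appl.} 123 (2013), 446--474.

\bibitem{MF} $L^p$-estimate for mean-field type FBSDEs, \emph{ESAIM Control Optim. Calc. Var.} 31 (2025), article 80, doi:10.1051/cocv/2025066.

\bibitem{MPY} J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, \emph{Probab. Theory Related Fields} 98 (1994), 339--359.

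\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, \emph{Ann. Appl. Probab.} 25 (2015), 2168--2214.

\bibitem{MY} Q. Meng and S. Yang, $L^p$ estimations of fully coupled FBSDEs, arXiv:2110.10910.

\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999), 825--843.

\bibitem{XY1} B. Xie and Z. Yu, An exploration of $L^p$-theory for forward-backward stochastic differential equations with random coefficients on small durations, \emph{J. Math. Anal. Appl.} 483 (2020).

\bibitem{XY2} B. Xie and Z. Yu, $L^p$-estimate for linear forward-backward stochastic differential equations, \emph{Acta Math. Sin. (Engl. Ser.)} 39 (2023).

\bibitem{Yong} J. Yong, $L^p$-theory of forward-backward stochastic differential equations, \emph{Banach Center Publ.} 122 (2020).

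\bibitem{Zhou} X. Zhou, Coupling of forward-backward stochastic differential equations on the Wiener space, and application on regularity, arXiv:2506.10213.

\end{thebibliography}

\end{document}
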